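\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\title{A dynamic-range threshold for tuning\\ joint Total-Variation texture estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pascal, Vaiter, Pustelnik and Abry tune the two hyperparameters of a joint Total-Variation texture estimator by minimizing a Stein estimate of its risk. We determine when any tuning of this estimator can succeed. We work in their Gaussian linear model, with isotropic Total Variation on a square grid of $N$ pixels and a known noise covariance whose eigenvalues are all of order $\sigma^2$. We construct a family of signals, each of which has a pair of hyperparameters with risk $O(\sigma^2\log N)$, on which every estimator has average risk at least $c\sigma^2N$. These signals have exponentially large amplitude, and this is necessary. Over signals bounded by $\kappa\sigma$, a selection rule with worst-case regret $o(\sigma^2N)$ exists if and only if $\log\kappa=o(N)$. In that case, exact global minimization of the Finite Difference Monte Carlo Stein estimate, with a suitable step, is such a rule. The lower bound comes from an image whose isotropic denoising path, on the unweighted pixel grid, passes through $2^{cN}$ sign patterns.
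\end{abstract}

\section{Introduction}

A penalized estimator is really a family of estimators, and its best member depends on the unknown signal. In fractal texture segmentation~\cite{PPA,PVPA}, the unknowns are a local regularity map $\bar h$ and a log-variance map $\bar v$. They are observed at a few scales through
\begin{equation}\label{eq:model}
y_j=j\bar h+\bar v+\zeta_j,\qquad j=j_1,\dots,j_2,
\end{equation}
where $\zeta$ is correlated Gaussian noise. The estimator is
\begin{equation}\label{eq:est}
(\widehat h,\widehat v)(y;\Lambda)=\underset{h,v}{\mathrm{argmin}}\ \sum_j\|jh+v-y_j\|^2+\lambda_h\TV(h)+\lambda_v\TV(v),
\end{equation}
where $\TV$ is the isotropic Total Variation~\cite{ROF} and $\Lambda=(\lambda_h,\lambda_v)\in\mathbb R_+^2$. Only the error on $h$ is counted.

\medskip\noindent\textbf{Risk estimation.}
Building on~\cite{Stein,Ramani,SUGAR}, Pascal, Vaiter, Pustelnik and Abry~\cite{PVPA} select $\Lambda$ by minimizing a Finite Difference Monte Carlo version of Stein's Unbiased Risk Estimate (SURE). They prove that this criterion is asymptotically unbiased at a fixed $\Lambda$. In their experiments, its minimizer does about as well as an oracle that knows $\bar h$. Unbiasedness at a fixed $\Lambda$ does not control the error at a selected $\Lambda$~\cite{TR}, a difficulty noted for convex penalties in~\cite[Remark~17]{VPF}. Since there are only two hyperparameters, one may still hope for a guarantee that holds for every signal.

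\medskip\noindent\textbf{Oracle inequalities.}
Such guarantees exist for ordered linear smoothers, including Tikhonov regularization~\cite{Kneip}, where aggregation even has regret $O(\sigma^2)$~\cite{BY}. Bellec and Zhang~\cite{BZ} treat SURE on finite families of Lipschitz estimators. Feng and Simon~\cite{FS} treat split-sample validation over a continuum, with a remainder that grows with the logarithm of the range of the hyperparameters. The lower bounds we know of choose the family of estimators for the purpose, as in aggregation~\cite{Tsy03,Bellec}, or choose the objective function, as in tuning across instances~\cite{LNN,NN}. They do not apply to a given functional such as~\eqref{eq:est}.

\medskip\noindent\textbf{Regularization paths.}
Following the example of Klee and Minty~\cite{KM} for linear programming, exponentially long paths were constructed for support vector machines~\cite{GJM} and for the Lasso~\cite{MY}. These constructions use a hierarchy of scales, an idea that we borrow. They also use a specially designed data matrix, whereas all the operators in~\eqref{eq:est} are fixed and only the image can be chosen. For one-dimensional Total Variation, the path has $O(N^2)$ pieces even with arbitrary weights~\cite{BFR}. We know of no earlier exponential example for Total Variation on the pixel grid.

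\medskip\noindent\textbf{Contributions and outline.}
We consider $N$ pixels on a square grid and a known covariance with eigenvalues of order $\sigma^2$. Section~\ref{sec:regret} states the results. Theorem~\ref{thm:lower} shows that the hoped-for guarantee is false, for SURE and for every other method: the oracle risk can be $O(\sigma^2\log N)$ while no estimator improves on unregularized regression by more than a constant factor. The example needs a map $\bar v$ of exponentially large amplitude. Theorem~\ref{thm:upper} shows that the global minimizer of the criterion of~\cite{PVPA} has regret $o(\sigma^2N)$ for all subexponential amplitudes, which identifies the threshold. Section~\ref{sec:path} contains the construction. It uses single pixels, which we call levers, to make the isotropic Total Variation iterate a tent map. The statistical arguments are given in the appendices.

\section{Regret of hyperparameter selection}\label{sec:regret}

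\noindent\textbf{Notations.}
Let $\Omega=\{1,\dots,n\}^2$ and $N=n^2$. The right and lower neighbours of a pixel $i$ are $i^\to$ and $i^\downarrow$. We set
\[
(Df)_i=(f_{i^\to}-f_i,\ f_{i^\downarrow}-f_i),\qquad \TV(f)=\sum_{i\in\Omega}|(Df)_i|,
\]
where a difference that leaves $\Omega$ is replaced by $0$. Both $|\cdot|$ and $\|\cdot\|$ are Euclidean norms, and $\mathrm P_F$ is the projection onto a closed convex set $F$. The positive constants $c,C$ may change from line to line. They depend only on $j_1$, $j_2$ and the number $\rho$ below.

\subsection{Observation model}

Fix integers $1\le j_1<j_2$. Let $J=j_2-j_1+1$ and $P=JN$, and write~\eqref{eq:model} as $y=\Phi\bar\bx+\zeta$ with $\bar\bx=(\bar h,\bar v)$.

\begin{assumption}[Gaussian noise]\label{hyp:noise}
$\zeta\sim\mathcal N(0,S)$, where $S$ is known and $\sigma^2I_P\preceq S\preceq\rho^2\sigma^2I_P$.
\end{assumption}

Let $\bar\jmath$ be the mean of $j_1,\dots,j_2$ and $V=\sum_j(j-\bar\jmath)^2$. Define $\bA y=V^{-1}\sum_j(j-\bar\jmath)y_j$ and $\bA'y=J^{-1}\sum_jy_j$. Then $\bA y=\bar h+\bA\zeta$ is the linear regression estimate, and for $\bx=(h,v)$
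\begin{equation}\label{eq:split}
\|y-\Phi\bx\|^2=V\|h-\bA y\|^2+J\|v+\bar\jmath h-\bA'y\|^2+\text{const}.
\end{equation}
In particular $c\|\bx\|\le\|\Phi\bx\|\le C\|\bx\|$, so~\eqref{eq:est} has a unique solution $\widehat\bx(y;\Lambda)$.

\subsection{Estimation problem}

The one-sample risk is $\mathcal R(y;\Lambda)=\|\widehat h(y;\Lambda)-\bar h\|^2$, and the risk is $R(\Lambda)=\E\,\mathcal R(y;\Lambda)$. Given a step $\nu>0$ and an independent vector $\varepsilon\sim\mathcal N(0,I_P)$, the criterion of~\cite{PVPA} is
\begin{equation}\label{eq:sure}
\widehat R(\Lambda)=\|\widehat h(y;\Lambda)-\bA y\|^2+\frac2\nu\big\langle\widehat h(y+\nu\varepsilon;\Lambda)-\widehat h(y;\Lambda),\bA S\varepsilon\big\rangle-\mathrm{Tr}(\bA S\bA^*).
\end{equation}
A \emph{selection rule} $\widehat\Lambda$ is a measurable function of $y$ and of independent randomness, with values in $\mathbb R_+^2$. For a \emph{dynamic range} $\kappa\ge1$, the minimax regret is
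\[
\mathcal E(N,\kappa)=\inf_{\widehat\Lambda}\ \sup_{\|\bar\bx\|_\infty\le\kappa\sigma}\ \E\Big[\mathcal R(y;\widehat\Lambda)-\inf_\Lambda\mathcal R(y;\Lambda)\Big].
\]
The trivial rule $\widehat\Lambda=0$ gives $\mathcal E(N,\kappa)\le C\sigma^2N$.

\begin{proposition}[Regularity]\label{prop:reg}
For all $y,y'\in\mathbb R^P$ and $\Lambda,\Lambda'\in\mathbb R_+^2$,
\[
\|\widehat\bx(y;\Lambda)-\widehat\bx(y';\Lambda')\|\le C\|y-y'\|+C\sqrt N\,\|\Lambda-\Lambda'\|.
\]
Moreover, if $\bar\lambda\ge C\sqrt N\|y\|$, then $\widehat\bx(y;\Lambda)$ does not change when each coordinate of $\Lambda$ is replaced by its minimum with $\bar\lambda$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

The Lipschitz bound in $\Lambda$ is Assumption~5 of~\cite{PVPA}, which was left unproved there for~\eqref{eq:est}. The lower bound below is therefore not caused by a failure of the hypotheses of that paper.

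\subsection{Lower bound for all estimators}

\begin{theorem}\label{thm:lower}
Let $\sigma>0$ and let $m$ be an integer with $1\le m\le cN$. There exist a map $\bar v$ and maps $\bar h_s$, $s\in\{0,1\}^m$, with
\[
\|\bar h_s\|_\infty\le\sigma,\qquad \|\bar v\|_\infty\le\sigma N^Ce^{Cm},
\]
such that the following holds for every $S$ satisfying Assumption~\ref{hyp:noise}. Write $\E_s$ for the expectation when $\bar\bx=(\bar h_s,\bar v)$.
\begin{enumerate}
\item[(i)] For each $s$, there is a deterministic $\Lambda_s$ on the ray $\lambda_h=\bar\jmath\lambda_v$ such that
\[
\E_s\|\widehat h(y;\Lambda_s)-\bar h_s\|^2\le C\sigma^2\log N.
\]
\item[(ii)] Every estimator $\widetilde h$, even one that is randomized and knows $\bar v$ and the family $(\bar h_s)$, satisfies
\[
2^{-m}\sum_s\E_s\|\widetilde h-\bar h_s\|^2\ge c\sigma^2m.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The construction is in Section~\ref{sec:path}, and the proof is completed in Appendix~\ref{app:lower}.
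\end{proof}

\begin{remark}
For $m=\lfloor cN\rfloor$ and $N$ large, Theorem~\ref{thm:lower} also rules out a uniformly accurate risk estimate. Let $\widetilde R(\Lambda)$ be any function computed from the data. Applying~(ii) to its minimizer over the points $\Lambda_{s'}$ gives
\[
2^{-m}\sum_s\E_s\max_{s'}|\widetilde R(\Lambda_{s'})-\mathcal R(y;\Lambda_{s'})|\ge c\sigma^2N.
\]
\end{remark}

\subsection{Upper bound for Finite Difference Monte Carlo SURE}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{hyp:noise} hold, with $\|\bar\bx\|_\infty\le\kappa\sigma$, $\kappa\ge1$ and $0<\nu\le\sigma$. Let $\widehat\Lambda$ be a measurable global minimizer of~\eqref{eq:sure} on $\mathbb R_+^2$. Then
\[
\E\Big[\mathcal R(y;\widehat\Lambda)-\inf_\Lambda\mathcal R(y;\Lambda)\Big]\le C\sigma^2\left(\sqrt{N\log\frac{e\kappa N\sigma}{\nu}}+\frac{N\nu}{\sigma}\right).
\]
\end{theorem}

\begin{proof}
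See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}[Threshold]\label{cor}
Under Assumption~\ref{hyp:noise}, for $N\ge C$ and $\kappa\ge N^C$,
\[
c\min(N,\log\kappa)\ \le\ \frac{\mathcal E(N,\kappa)}{\sigma^2}\ \le\ C\sqrt{N\min(N,\log\kappa)}.
\]
For any sequence $\kappa_N\ge1$, we have $\mathcal E(N,\kappa_N)=o(\sigma^2N)$ if and only if $\log\kappa_N=o(N)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $m=\lfloor c'\min(N,\log\kappa)\rfloor$. If $c'$ is small and $\kappa$ exceeds a sufficiently large power of $N$, then $\|\bar v\|_\infty\le\kappa\sigma$, and the bound in~(ii) is at least twice the bound in~(i). This gives the lower bound and the ``only if'' part. The rest follows from Theorem~\ref{thm:upper} with $\nu=\sigma/\sqrt N$ and from the rule $\widehat\Lambda=0$.
\end{proof}

\begin{remark}
The step used in~\cite{PVPA} is of order $\sigma N^{-0.3}$. By Theorem~\ref{thm:upper}, it also gives regret $o(\sigma^2N)$ whenever $\log\kappa=o(N)$.
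\end{remark}

\section{An exponentially long Total-Variation path}\label{sec:path}

When $\lambda_h=\bar\jmath\lambda_v$ is very large, $\widehat h$ is confined to a cone on which $\TV$ is linear, and $\bar v$ and $\lambda_v$ decide which cone. We construct $\bar v$ so that $2^m$ different cones occur as $\lambda_v$ varies. Each of them is made of two monotone sequences, so that projecting onto it removes almost all the noise. All constants in this section are absolute.

\subsection{A ribbon of cells}

Let $\ell$ be a large constant, fixed in Section~\ref{sec:levers}. Put $m'=\lceil\sqrt m\,\rceil$ and $w=\ell m'$. Cut $\Omega$ into blocks of $6\times6$ pixels. Starting from the top left corner, label six rows of blocks as follows, where exponents denote repetition:
\[
\begin{array}{ll}
\text{row }0:&\sL\ \sB\ \sA\ \sH^{w+3}\\
\text{row }1:&\sL\ \sB\ \sA^{w+3}\ \sH\\
\text{row }2:&\sL\ \sB^{w+3}\ \sA\ \sH\\
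\text{row }3:&\sL^{w+3}\ \sB\ \sA\ \sH\\
\text{row }4:&\sL\ \sB^{w+3}\ \sA\ \sH\\
\text{row }5:&\sL\ \sB\ \sA^{w+3}\ \sH
\end{array}
\]
Repeat this period $\lceil m/m'\rceil$ times, then continue row $0$ down to the bottom border. Label all the pixels further right by $\sH$. If $m\le cN$, the periods and one more full row fit in $\Omega$. The bands $\sA$ and $\sB$ form a ribbon that winds from the top border to the bottom border and separates $\sH$ from $\sL$. At most two labels meet at any corner.

In each period, $w$ columns of blocks read $\sH,\sA,\sB,\sL$ in rows $0$ to $3$. In these straight parts we place $m$ disjoint \emph{stations}, $m'$ per period except possibly in the last one, and number them along the ribbon. Station $k$ consists of five consecutive segments of $\ell$ pixel columns each. It relabels the two bands as follows:
\[
\begin{array}{l|ccccc}
\text{segment}&1&2&3&4&5\\\hline
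\text{band }\sA&\sA_k&\sA_k&\sA_k&\sA_{k+1}&\sA_{k+1}\\
\text{band }\sB,\text{ upper three pixel rows}&\sB_k&\sX_k&\sB_k&\sB_k&\sB_{k+1}\\
\text{band }\sB,\text{ lower three pixel rows}&\sB_k&\sB_k&\sB_k&\sB_k&\sB_{k+1}
\end{array}
\]
For $k=m$, read $\sA_m,\sB_m$ in place of $\sA_{m+1},\sB_{m+1}$. Outside the stations, each band keeps its label until it reaches a station or the border. Finally, for $k<m$, give the label $\sA_k$ to the pixel just below the bottom right pixel of $\sA_k$ in segment~3. Do the same for $\sB_k$ in segment~4.

This partitions $\Omega$ into $3m+2$ connected regions. Thanks to the two extra pixels at each station,
\begin{equation}\label{eq:triple}
\text{every triple }\{i,i^\to,i^\downarrow\}\text{ meets at most two regions.}
\end{equation}
We orient the adjacent pairs of regions by
\[
\sH\succ\sA_k\succ\sX_k\succ\sB_k\succ\sL,\qquad \sA_{k+1}\succ\sA_k\succ\sB_k,\qquad \sA_{k+1}\succ\sB_k,\qquad \sB_{k+1}\succ\sB_k.
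\]
Let $u\in\mathbb R^{3m+2}$ assign values $u_\sH,u_\sL,a_k,x_k,b_k$ to the regions. The vectors that respect the orientation form the cone
\begin{equation}\label{eq:cone}
\mathcal K=\{u:\ u_\sL\le b_1\le\dots\le b_m,\ \ a_1\le\dots\le a_m\le u_\sH,\ \ b_k\le x_k\le a_k\ \ \forall k\}.
\end{equation}

By~\eqref{eq:triple}, the piecewise constant image with values $u$ has Total Variation $\sum_{\sR\succ\sR'}W(\sR,\sR')\,|u_\sR-u_{\sR'}|$. The \emph{weight} $W(\sR,\sR')$ is the length of the interface, minus $2-\sqrt2$ for each pixel of one region whose right and lower neighbours both lie in the other. On $\mathcal K$ this sum equals $\sum_\sR\tau_\sR u_\sR$, with the \emph{imbalances}
\[
\tau_\sR=\sum_{\sR'\prec\sR}W(\sR,\sR')-\sum_{\sR'\succ\sR}W(\sR',\sR).
\]
Every period contains a station. Hence a region $\sR\ne\sH,\sL$ consists of a bounded number of rectangles of thickness at most $6$, up to a bounded number of pixels. Each rectangle borders higher regions along one long side and lower regions along the other, and these two lengths cancel. Therefore
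\begin{equation}\label{eq:imb}
|\tau_\sR|\le C_1\qquad(\sR\ne\sH,\sL),
\end{equation}
for a constant $C_1\ge3$ that does not depend on $\ell$, $m$ or $n$.

\subsection{Levers}\label{sec:levers}

Consider a horizontal interface with $\sR$ on top, $\sR'$ underneath and $\sR\succ\sR'$. A \emph{lever} with parameter $\beta\in[0,3/2]$ is a pixel of $\sR$ on this interface whose value is changed to $(1-\beta)u_\sR+\beta u_{\sR'}$. Levers are placed at least three columns away from each other and from the ends of their segment. All other pixels are called \emph{plain}.

A lever changes the gradient at three pixels. In units of $u_\sR-u_{\sR'}$, the changes are
\[
\begin{array}{lrcl}
\text{at the lever:}&(0,-1)&\to&(\beta,\beta-1),\\
\text{at its left neighbour:}&(0,-1)&\to&(-\beta,-1),\\
\text{at its upper neighbour:}&(0,0)&\to&(0,-\beta).
\end{array}
\]
Each gradient remains a fixed vector times $u_\sR-u_{\sR'}$. Hence the lever adds
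\[
\omega(\beta)=\sqrt{\beta^2+(1-\beta)^2}+\sqrt{1+\beta^2}+\beta-2
\]
to the weight $W(\sR,\sR')$. It also adds the cross term $2\beta(1-\beta)u_\sR u_{\sR'}$ to the squared norm of the image. We call $\beta(1-\beta)$ its \emph{coupling}. The two effects can be prescribed independently.

\begin{lemma}\label{lem:lever}
For $W\ge3$ and $|\gamma|\le1/4$, there are at most $W+2$ levers with total added weight $W$ and total coupling $\gamma$.
\end{lemma}

\begin{proof}
The function $\omega$ is convex and nonnegative, with $\omega(0)=0$, $\omega(1)=\sqrt2$ and $\omega(3/2)<3$. For $\theta\in[0,1]$, take two levers with parameters $\theta$ and
\[
\tfrac12+\sqrt{\tfrac14-\gamma+\theta(1-\theta)}\ \in\ [\tfrac12,\tfrac32].
\]
Their total coupling is $\gamma$. Their total weight is continuous in $\theta$, lies in $[0,3]$ at $\theta=0$, and is larger by $\sqrt2$ at $\theta=1$. Each further lever with $\beta=1$ adds $\sqrt2$ to the weight and nothing to the coupling. The intermediate value theorem concludes.
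\end{proof}

At station $k$, install levers as in the next table. Here $\tau$ denotes the imbalances without levers, and $\tau'$ those obtained once the first four lines have been installed at all stations. The fourth line is omitted for $k=m$.
\[
\begin{array}{c|c|c|c}
\text{interface}&\text{segment}&\text{added weight}&\text{coupling}\\\hline
\sA_k,\sX_k&2&2C_1&1/4\\
\sX_k,\sB_k&2&2C_1-\tau_{\sX_k}&0\\
\sA_k,\sB_k&1&3&-1/8\\
\sA_{k+1},\sB_k&4&3&1/4\\
\sH,\sA_k&1&\tau'_{\sA_k}-\mathbf 1_{k=1}&0\\
\sB_k,\sL&1&-\tau'_{\sB_k}&0
\end{array}
\]
By~\eqref{eq:imb}, $\tau'_{\sA_k}\in[C_1+3,3C_1+6]$ and $-\tau'_{\sB_k}\in[3,4C_1+6]$. All the added weights thus lie in $[3,4C_1+6]$, and the levers fit once $\ell$ is a sufficiently large constant. From now on $\tau$ denotes the final imbalances. They vanish except for $\tau_{\sA_1}=1$, $\tau_\sH$ and $\tau_\sL$.

Let $Eu$ be the image with values $u$, levers included. Since every region has a plain pixel, $\|Eu\|\ge\|u\|$. Let $\varphi_k$ be the image under $E$ of the coordinate vector of $x_k$. The $\varphi_k$ have disjoint supports.

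\begin{proposition}\label{prop:ribbon}
The map $E$ has the following properties.
\begin{enumerate}
\item[(a)] Up to symmetry, the nonzero off-diagonal entries of $\Gamma=E^*E$ are
\[
\Gamma_{\sA_k\sX_k}=\tfrac14,\qquad\Gamma_{\sA_k\sB_k}=-\tfrac18,\qquad\Gamma_{\sB_k\sA_{k+1}}=\tfrac14.
\]
The diagonal entries $M_\sR$ satisfy $1\le M_\sR\le4N$, $M_{\sX_k}=\|\varphi_k\|^2\le C$, and $\prod_kM_{\sA_k}M_{\sB_k}\le N^2e^{Cm}$.
\item[(b)] There is an image $p$ with $\|p\|_\infty\le4$ and $E^*p=\tau$ such that $\Delta=\TV-\langle p,\cdot\rangle$ is nonnegative and vanishes on $E\mathcal K$.
\item[(c)] For every image $f$, there is $u\in\mathcal K$ with $\|f-Eu\|^2\le64N^3\|f\|\,\Delta(f)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The off-diagonal entries are the total couplings. Each $M_\sR$ with $\sR\neq\sH,\sL$ is at most the area of $\sR$ plus a constant. The regions $\sA_k,\sB_k$ with $k<m$ lie in the periodic part of the pattern, whose area is at most $Cm$. The product bound follows from the inequality of arithmetic and geometric means.

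(b) At each pixel, $(DEu)_i$ is either identically zero or of the form $(u_\sR-u_{\sR'})\vartheta_i$, with $\sR\succ\sR'$ and a fixed nonzero vector $\vartheta_i$. Set $z_i=0$ in the first case and $z_i=\vartheta_i/|\vartheta_i|$ in the second, and let $p=D^*z$. Then $\Delta(f)=\sum_i\big(|(Df)_i|-\langle z_i,(Df)_i\rangle\big)$, and every term is nonnegative. All terms vanish on $E\mathcal K$. Finally, $\langle p,Eu\rangle=\sum_{\sR\succ\sR'}W(\sR,\sR')(u_\sR-u_{\sR'})=\langle\tau,u\rangle$.

(c) For $g\in\mathbb R^2$ and $|z|\le1$, we have $\big|g-|g|z\big|^2\le2|g|\,(|g|-\langle z,g\rangle)$. Since $|(Df)_i|\le2\|f\|$, each $(Df)_i$ lies within $\eta=2\sqrt{\|f\|\Delta(f)}$ of the ray $\mathbb R_+z_i$. This has two consequences.
\begin{itemize}
\item If $i\in\sR$ and $i'\in\sR'$ are neighbouring plain pixels, with $\sR=\sR'$ or $\sR\succ\sR'$, then $f_{i'}\le f_i+\eta$. Indeed, the corresponding component of $z$ is zero in the first case and has the sign prescribed by the orientation in the second.
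\item At a lever $i$, the vector $(1-\beta,\beta)$ is orthogonal to $z_i$. Hence $|f_i-(1-\beta)f_{i^\to}-\beta f_{i^\downarrow}|\le2\eta$.
\end{itemize}
Let $u_\sR$ be the maximum of $f$ over the plain pixels of $\sR$ and of all regions below $\sR$ in the partial order generated by $\succ$. Then $u\in\mathcal K$. The plain pixels of each region are connected, and adjacent regions contain neighbouring plain pixels. Summing the first inequality along a self-avoiding path gives $0\le u_\sR-f_i\le N\eta$ at every plain pixel $i\in\sR$. The second inequality then gives $\|f-Eu\|_\infty\le4N\eta$, which implies~(c).
\end{proof}

\subsection{Visiting all the faces}

For $s\in\{0,1\}^m$, define the linear forms
\[
c^s_k(u)=\begin{cases}x_k-b_k&\text{if }s_k=0,\\ a_k-x_k&\text{if }s_k=1.\end{cases}
\]
The next result says that the minimizer of $\frac12\langle u,\Gamma u\rangle-\langle d-\mu\tau,u\rangle$ over $\mathcal K$ visits each of the faces $\{c^s_1=\dots=c^s_m=0\}$ as the scalar $\mu$ varies. Among the stations, $\mu$ acts directly on the first one only. Each station then folds its input, like a tent map, and passes it on to the next.

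\begin{proposition}\label{prop:tent}
There is $d\in\mathbb R^{3m+2}$ with the following property. For every $s$, there are $\mu_s\in\mathbb R$, $u^s\in\mathcal K$ and $r^s_1,\dots,r^s_m\ge1$ such that
\begin{equation}\label{eq:kkt}
\langle\Gamma u^s-d+\mu_s\tau,u\rangle=\sum_kr^s_k\,c^s_k(u)\qquad\text{for all }u\in\mathbb R^{3m+2}.
\end{equation}
Moreover $c^s_k(u^s)=0$ for all $k$, and $u^s$ satisfies every other inequality in~\eqref{eq:cone} with slack at least $1$. The number $\mu_s$ and all entries of $d$ and $u^s$ are at most $N^Ce^{Cm}$ in absolute value.
\end{proposition}

\begin{proof}
Define scales $e_m=1$ and $e_{k-1}=C_2M_{\sA_k}M_{\sB_{k-1}}e_k$, with $C_2$ a large constant. Start with
\[
d_{\sA_k}=d_\sH=d_\sL=0,\qquad d_{\sX_k}=(2M_{\sX_k}+3)e_k,\qquad d_{\sB_k}=-e_k/4.
\]
Fix $s$, and put $a_{m+1}=0$ and $b_0=4\mu_s$. Drop the index $k$ from $a_k,x_k,b_k,r^s_k,e_k$ and from the regions. The coordinates of~\eqref{eq:kkt} at station $k$ read
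\begin{align}
M_\sX x+\tfrac14a-(2M_\sX+3)e&=(1-2s_k)\,r,\label{eq:x}\\
M_\sB b-\tfrac18a+\tfrac14a_{k+1}+\tfrac14e&=-(1-s_k)\,r,\label{eq:b}\\
M_\sA a+\tfrac14x-\tfrac18b+\tfrac14b_{k-1}&=s_k\,r.\label{eq:a}
\end{align}
We solve them for $k=m,m-1,\dots,1$, starting from $b_m=0$. Suppose that $b$ and $a_{k+1}$ are known and satisfy
\begin{equation}\label{eq:ind}
(M_\sB+M_\sX)|b|+|a_{k+1}|\le\frac{e}{16M_\sX},
\end{equation}
as they do for $k=m$. If $s_k=1$, set $x=a$. Then~\eqref{eq:x} and~\eqref{eq:b} give
\[
a=2e+8M_\sB b+2a_{k+1},\qquad r=(2M_\sX+3)e-(M_\sX+\tfrac14)a.
\]
If $s_k=0$, set $x=b$. The same two equations give
\[
a=(16M_\sX+22)e-8(M_\sB+M_\sX)b-2a_{k+1},\qquad r=M_\sX b+\tfrac14a-(2M_\sX+3)e.
\]
By~\eqref{eq:ind}, in both cases $a$ differs from its first term by at most $e/(2M_\sX)$, and $M_\sX|b|\le e/16$. It follows that
\[
a-b\ge e,\qquad r\ge e,\qquad |a|+|x|+|b|+r\le Ce.
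\]
Equation~\eqref{eq:a} now determines $b_{k-1}$, and $|b_{k-1}|\le CM_{\sA_k}e_k$. For $k>1$, this gives~\eqref{eq:ind} at station $k-1$ when $C_2$ is large enough. For $k=1$, it defines $\mu_s$. The two remaining coordinates of~\eqref{eq:kkt} are solved by $u_\sR=-\mu_s\tau_\sR/M_\sR$ for $\sR=\sH,\sL$. Proposition~\ref{prop:ribbon} gives $|\tau_\sR|\le CN$ and $e_1\le N^2e^{Cm}$, so all these numbers are bounded by $N^Ce^{Cm}$.

It remains to order the stations. Let $O=1+2\max_s\|u^s\|_\infty$. Let $o$ be the vector equal to $0$ on $\sL$, to $kO$ on $\sA_k,\sX_k,\sB_k$, and to $(m+1)O$ on $\sH$. Replace every $u^s$ by $u^s+o$, and replace $d$ by $d+\Gamma o$. This preserves~\eqref{eq:kkt} and the differences within each station, and it gives slack at least $1$ in the two chains of~\eqref{eq:cone}.
\end{proof}

\subsection{Back to the unconstrained problem}

Define the images
\[
\delta_s=NEu^s,\qquad q_s=N\big(Eu^s-E\Gamma^{-1}d+\mu_sp\big).
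\]
Since $\Gamma\succeq I$, there is $Z\le N^Ce^{Cm}$ such that $N+\|\delta_s\|+\|q_s\|+N|\mu_s|\le Z$ for all $s$. Set
\begin{equation}\label{eq:vbar}
T=17N^3Z^3,\qquad \bar v=NE\Gamma^{-1}d+Tp,\qquad \lambda_s=T+N\mu_s.
\end{equation}
Then $\bar v$ does not depend on $s$, $\|\bar v\|_\infty\le N^Ce^{Cm}$, and
\begin{equation}\label{eq:shift}
\bar v-\lambda_sp=\delta_s-q_s.
\end{equation}
Finally, let
\[
F_s=\{Eu:\ u\in\mathcal K,\ c^s_1(u)=\dots=c^s_m(u)=0\},\qquad \Psi_s=\lambda_s\Delta+\langle q_s,\cdot\rangle.
\]
The set $F_s$ is a polyhedral cone containing $\delta_s$.

\begin{lemma}\label{lem:pen}
$\Psi_s$ vanishes on $F_s$. There is a constant $c_0>0$ such that, for every image $f$,
\[
\Psi_s(f)\ge c_0N\,\dist(f,F_s)-\|f\|/Z.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:kkt}, $\langle q_s,Eu\rangle=N\sum_kr^s_kc^s_k(u)$. Together with Proposition~\ref{prop:ribbon}(b), this proves the first claim. For $f\ne0$, take $u$ from Proposition~\ref{prop:ribbon}(c) and put $\eta=\|f-Eu\|$. Moving each $x_k$ to $b_k$ or $a_k$, according to $s_k$, brings $Eu$ into $F_s$. Hence $\dist(f,F_s)\le\eta+c_0^{-1}\sum_kc^s_k(u)$, where $c_0\le1$ is a constant with $\|\varphi_k\|\le c_0^{-1}$. Therefore
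\begin{align*}
\Psi_s(f)&\ge\frac{\lambda_s\eta^2}{64N^3\|f\|}+N\sum_kc^s_k(u)-\|q_s\|\eta\\
&\ge c_0N\,\dist(f,F_s)+\frac{\lambda_s\eta^2}{64N^3\|f\|}-Z\eta .
\end{align*}
The last two terms add up to at least $-16N^3Z^2\|f\|/\lambda_s$, and $\lambda_s\ge16N^3Z^3$.
\end{proof}

This already has a consequence for ordinary Total-Variation denoising.

\begin{theorem}\label{thm:path}
For every sufficiently large $n$, there are an image $\bar v$ and $m\ge cN$ linear forms, each involving three pixels, that take all $2^m$ strict sign patterns along the path
\[
\lambda\mapsto f_\lambda=\underset{f}{\mathrm{argmin}}\ \tfrac12\|f-\bar v\|^2+\lambda\TV(f),\qquad\lambda>0.
\]
\end{theorem}

\begin{proof}
Use the construction with $m$ of order $N$. By~\eqref{eq:shift}, the objective at $\lambda_s$ equals $\frac12\|f-\delta_s\|^2+\Psi_s(f)$ up to a constant. Comparing with $f=\delta_s$ and using Lemma~\ref{lem:pen},
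\[
\tfrac12\|f_{\lambda_s}-\delta_s\|^2\le\|f_{\lambda_s}\|/Z\le1+\|f_{\lambda_s}-\delta_s\|.
\]
So $\|f_{\lambda_s}-\delta_s\|<3$. Choose plain pixels $i\in\sX_k$, $i'\in\sA_k$ and $i''\in\sB_k$. At $\delta_s$, the form $2f_i-f_{i'}-f_{i''}$ has the sign of $2s_k-1$ and absolute value at least $N$. It has the same sign at $f_{\lambda_s}$.
\end{proof}

\section{Conclusion}

In the model of~\cite{PVPA}, with a known and well-conditioned covariance, the dynamic range decides whether the estimator~\eqref{eq:est} can be tuned with regret $o(\sigma^2N)$. If $\log\kappa=o(N)$, global minimization of Finite Difference Monte Carlo SURE achieves this. Otherwise no rule does.

The example is a worst case, and its map $\bar v$ is far outside the range of natural textures. Theorem~\ref{thm:upper} concerns exact minimizers and says nothing about the convergence of the quasi-Newton scheme of~\cite{PVPA}. Below the threshold, the two bounds of Corollary~\ref{cor} do not match, and we do not know the exact order of the regret. The levers rely on the Euclidean norm in the definition of $\TV$, so the lower bound is not claimed for anisotropic Total Variation.

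\appendix

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

The first part is the usual monotonicity argument; see~\cite{SUGAR} for the case of a single gauge. The optimality condition is
\[
2\Phi^*(y-\Phi\widehat\bx)=(\lambda_hp_h,\lambda_vp_v),\qquad p_h\in\partial\TV(\widehat h),\quad p_v\in\partial\TV(\widehat v).
\]
Every subgradient of $\TV$ has the form $D^*z$ with $|z_i|\le1$, and so has norm at most $4\sqrt N$. Subtract the conditions at $(y,\Lambda)$ and $(y',\Lambda')$, and take the inner product with $\widehat\bx-\widehat\bx'$. Since $\partial\TV$ is monotone,
\[
2\|\Phi(\widehat\bx-\widehat\bx')\|^2\le2\langle y-y',\Phi(\widehat\bx-\widehat\bx')\rangle+4\sqrt N\,\|\Lambda-\Lambda'\|\,\|\widehat\bx-\widehat\bx'\|,
\]
which gives the Lipschitz bound.

Comparing the objective with its value at $0$ gives $\|y-\Phi\widehat\bx\|\le\|y\|$. Thus $g=\lambda_hp_h$ satisfies $\|g\|\le C\|y\|$, and its entries sum to zero. Routing $g$ along a spanning tree of the grid gives $g=D^*z$ with $|z_i|\le\|g\|_1\le\bar\lambda$. If $\lambda_h>\bar\lambda$, then
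\[
\lambda_h\TV(\widehat h)=\langle g,\widehat h\rangle\le\bar\lambda\,\TV(\widehat h),
\]
so $\TV(\widehat h)=0$ and $g\in\bar\lambda\,\partial\TV(\widehat h)$. The same holds for $v$. Hence $\widehat\bx$ satisfies the optimality condition for the truncated hyperparameters.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since $\widehat\bx(\sigma y;\sigma\Lambda)=\sigma\widehat\bx(y;\Lambda)$, we may assume $\sigma=1$. Take $\bar v$ and $\lambda_s$ from~\eqref{eq:vbar}, and set $\Lambda_s=2J\lambda_s(\bar\jmath,1)$. Let $\bar h_s=E\bar u^s$, where $\bar u^s$ equals $1$ on $\sH$ and on all the $\sA_k$, equals $0$ on $\sL$ and on all the $\sB_k$, and equals $s_k$ on $\sX_k$. Then $\bar h_s\in F_s$, its entries lie in $[-1/2,1]$, and
\[
\bar h_s=\bar h_0+\sum_ks_k\varphi_k.
\]

\medskip\noindent\textbf{Step 1. Reduction to a projection.}
Fix $s$ and drop it from the notation. Put $\xi=\bA\zeta$ and $\xi'=\bA'\zeta$. Write $\TV=\langle p,\cdot\rangle+\Delta$ and complete the square in~\eqref{eq:split}. By~\eqref{eq:shift}, the objective in~\eqref{eq:est} equals, up to a constant,
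\[
Q(h,v)+2J\big(\bar\jmath\,\Psi(h)+\Psi(v)\big),
\]
where
\[
Q(h,v)=V\|h-\bar h-\xi\|^2+J\|v+\bar\jmath h-\delta-\bar\jmath\bar h-\xi'\|^2.
\]
Since $\delta,\bar h\in F$, the minimizer $\bx^\circ$ of $Q$ over $F\times\mathrm{span}\,F$ is given by
\[
h^\circ=\mathrm P_F(\bar h+\xi),\qquad v^\circ=\delta+\bar\jmath(\bar h-h^\circ)+\mathrm P_{\mathrm{span}\,F}\,\xi'.
\]
The norms of $h^\circ-\bar h$, $v^\circ-\delta$ and $\nabla Q(\bx^\circ)$ are all at most $C\|\zeta\|$.

Suppose that $\|\zeta\|\le c_1N$, with $c_1$ a small constant. The vector $Nu^s$ has slack at least $N$ in every inequality of~\eqref{eq:cone} that is not an equality on $F$, and $\|u\|_\infty\le\|Eu\|$ for all $u$. Hence $v^\circ\in F$. So $\bx^\circ$ minimizes $Q$ over $F\times F$, and $\Psi(h^\circ)=\Psi(v^\circ)=0$.

Let $\varrho=\dist(\widehat h,F)+\dist(\widehat v,F)$. We have $\langle\nabla Q(\bx^\circ),\mathrm P_{F\times F}\,\widehat\bx-\bx^\circ\rangle\ge0$, and therefore
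\[
Q(\widehat\bx)-Q(\bx^\circ)\ge c\|\widehat\bx-\bx^\circ\|^2-C\|\zeta\|\varrho.
\]
The objective at $\widehat\bx$ is at most its value $Q(\bx^\circ)$ at $\bx^\circ$. By Lemma~\ref{lem:pen},
\[
c\|\widehat\bx-\bx^\circ\|^2+(2Jc_0N-C\|\zeta\|)\,\varrho\le C\|\widehat\bx\|/Z\le C+C\|\widehat\bx-\bx^\circ\|,
\]
where we used $\|\bx^\circ\|\le CZ$. For $c_1$ small, the coefficient of $\varrho$ is nonnegative, so $\|\widehat\bx-\bx^\circ\|\le C$.

The case $\zeta=0$ and Proposition~\ref{prop:reg} show that $\|\widehat h-\bar h\|\le C(1+\|\zeta\|)$ for every $\zeta$. Since $\E\|\zeta\|^4\le CN^2$, the event $\|\zeta\|>c_1N$ contributes at most $C$ to the risk. Thus
\[
R(\Lambda_s)\le2\,\E\|h^\circ-\bar h\|^2+C.
\]

\medskip\noindent\textbf{Step 2. Risk of the projection.}
List the plain pixels in two sequences. The first runs through $\sA_1,\dots,\sA_m,\sH$, and the second through $\sL,\sB_1,\dots,\sB_m$. The pixels of $\sX_k$ are listed with $\sA_k$ if $s_k=1$, and with $\sB_k$ otherwise. Along each sequence, $h^\circ$ is nondecreasing and $\bar h$ is constant. So the restriction $g$ of $h^\circ-\bar h$ to the plain pixels lies in a fixed product $\mathcal M$ of two monotone cones.

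Each lever is a bounded combination of its right and lower neighbours. Hence $h^\circ-\bar h=\Theta g$ for a fixed matrix $\Theta$ with $\|\Theta\|\le C$. The projection inequality gives
\[
\|h^\circ-\bar h\|^2\le\langle\xi,h^\circ-\bar h\rangle=\langle\Theta^*\xi,g\rangle\le\|\mathrm P_{\mathcal M}\Theta^*\xi\|\,\|h^\circ-\bar h\|.
\]
The vector $\Theta^*\xi$ is centered Gaussian with covariance at most $CI$, and $\|\mathrm P_{\mathcal M}\cdot\|^2$ is convex. Adding independent Gaussian noise and applying Jensen's inequality gives $\E\|\mathrm P_{\mathcal M}\Theta^*\xi\|^2\le C\,\E\|\mathrm P_{\mathcal M}G\|^2$, with $G$ standard Gaussian. For the monotone cone of $\mathbb R^k$, the last expectation equals $1+\frac12+\dots+\frac1k$~\cite{ALMT}. For $\mathcal M$ it is therefore at most $2(1+\log N)$. This proves~(i).

\medskip\noindent\textbf{Step 3. Assouad's argument~\cite{Tsy09}.}
Given $\widetilde h$, set $\widetilde s_k=1$ if $\langle\widetilde h-\bar h_0,\varphi_k\rangle>\|\varphi_k\|^2/2$, and $\widetilde s_k=0$ otherwise. The $\varphi_k$ are orthogonal and have norm at least $1$, so
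\[
\|\widetilde h-\bar h_s\|^2\ge\tfrac14\,\#\{k:\widetilde s_k\ne s_k\}.
\]
Changing $s_k$ shifts the mean of $y$ by $\pm\Phi(\varphi_k,0)$, and $\|S^{-1/2}\Phi(\varphi_k,0)\|\le C$. Whatever the other bits, any test of $s_k$ therefore has average error probability at least $\mathbb P(\mathcal N(0,1)>C/2)$. Summing over $k$ proves~(ii).\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Again let $\sigma=1$. We write $\|\cdot\|_{L^t}$ for moment norms, and $U=\|\zeta\|+\|\varepsilon\|$. For $1\le t\le N$, we have $\|U^2\|_{L^t}\le CN$.

The second moment of the Stein remainder is computed in~\cite{BZ}. We obtain higher moments from the classical Gaussian change of variables; see~\cite{UZ}.

\begin{lemma}\label{lem:stein}
Let $f:\mathbb R^P\to\mathbb R^P$ be $1$-Lipschitz with $f(0)=0$, and let $G$ be standard Gaussian. For $1\le t\le P$,
\[
\|\mathrm{div}f(G)-\langle G,f(G)\rangle\|_{L^t}\le C\sqrt{Pt}.
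\]
\end{lemma}

\begin{proof}
Call this variable $\chi$. For $|\alpha|\le1/2$, the map $\mathrm{Id}+\alpha f$ is a bi-Lipschitz bijection, so
\[
\E\Big[\det\big(I+\alpha\,\partial f(G)\big)\exp\big(-\alpha\langle G,f(G)\rangle-\tfrac12\alpha^2\|f(G)\|^2\big)\Big]=1.
\]
The power series of the logarithm gives $\log\det(I+\alpha\,\partial f)\ge\alpha\,\mathrm{div}f-\alpha^2P$. Using both signs of $\alpha$, we find for $0<\alpha\le1/2$
\[
\E\exp\big(\alpha|\chi|-\alpha^2(P+\|G\|^2/2)\big)\le2.
\]
The positive part of the exponent thus has $L^t$ norm at most $Ct$. Hence $\|\chi\|_{L^t}\le Ct/\alpha+C\alpha P$. Take $\alpha=\frac12\sqrt{t/P}$.
\end{proof}

\noindent\textbf{Step 1. Fixed hyperparameters.}
Put $h_\Lambda=\widehat h(\Phi\bar\bx;\Lambda)$ and $f(\zeta)=S\bA^*\big(\widehat h(\Phi\bar\bx+\zeta;\Lambda)-h_\Lambda\big)$. This map is $C$-Lipschitz and $f(0)=0$. Define
\[
X_\Lambda=\nu^{-1}\langle f(\zeta+\nu\varepsilon)-f(\zeta),\varepsilon\rangle,\qquad Y_\Lambda=X_\Lambda-\langle S^{-1}\zeta,f(\zeta)\rangle.
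\]
Expanding~\eqref{eq:sure} gives
\begin{equation}\label{eq:dec}
\widehat R(\Lambda)-\mathcal R(y;\Lambda)=\|\bA\zeta\|^2-\mathrm{Tr}(\bA S\bA^*)-2\langle\bA\zeta,h_\Lambda-\bar h\rangle+2Y_\Lambda.
\end{equation}
We claim that
\begin{equation}\label{eq:Y}
\|Y_\Lambda\|_{L^t}\le C(\sqrt{Nt}+\nu N),\qquad1\le t\le N.
\end{equation}
Let $\zeta_\theta=\zeta+\theta\nu\varepsilon$, with covariance $S_\theta=S+\theta^2\nu^2I$. Almost surely, $X_\Lambda=\int_0^1\langle\partial f(\zeta_\theta)\varepsilon,\varepsilon\rangle\,d\theta$. For fixed $\theta$, the vector
\[
\varepsilon'=(I-\theta^2\nu^2S_\theta^{-1})^{-1/2}(\varepsilon-\theta\nu S_\theta^{-1}\zeta_\theta)
\]
is standard Gaussian and independent of $\zeta_\theta$, and $\|\varepsilon-\varepsilon'\|\le C\nu U$. Compare consecutive terms in the list
\[
\langle\partial f(\zeta_\theta)\varepsilon,\varepsilon\rangle,\quad
\langle\partial f(\zeta_\theta)\varepsilon',\varepsilon'\rangle,\quad
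\mathrm{div}f(\zeta_\theta),\quad
\langle S_\theta^{-1}\zeta_\theta,f(\zeta_\theta)\rangle,\quad
\langle S^{-1}\zeta,f(\zeta)\rangle.
\]
The first and last differences are at most $C\nu U^2$. For the second, condition on $\zeta_\theta$ and use the Hanson--Wright inequality~\cite{RV} in the form
\[
\|\langle M\varepsilon',\varepsilon'\rangle-\mathrm{Tr}M\|_{L^t}\le C(\sqrt t\,\|M\|_{\mathrm F}+t\|M\|).
\]
For the third, apply Lemma~\ref{lem:stein} to a constant multiple of $G\mapsto S_\theta^{-1/2}f(S_\theta^{1/2}G)$. Both of these differences have $L^t$ norm at most $C\sqrt{Nt}$. Integrating over $\theta$ proves~\eqref{eq:Y}.

\medskip\noindent\textbf{Step 2. A priori bounds.}
By Proposition~\ref{prop:reg}, both $\widehat R$ and $\mathcal R(y;\cdot)$ attain their minima. Let $\Lambda^\star$ minimize the latter. We have $|X_\Lambda|\le C\|\varepsilon\|^2$ for all $\Lambda$, and $\widehat h(y;0)=\bA y$. Comparing with $\Lambda=0$ gives
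\[
\|\widehat h(y;\Lambda)-\bar h\|\le CU\qquad\text{for }\Lambda\in\{\widehat\Lambda,\Lambda^\star\}.
\]
Set $t=\log(e\kappa N/\nu)\ge1$. If $t>N$, the theorem follows from $\E U^2\le CN$, so assume $t\le N$. The event $U>N$ contributes at most $C\,\E U^4/N^2\le C$ to the regret.

\medskip\noindent\textbf{Step 3. Discretization.}
On the event $U\le N$, both $\|y\|$ and $\|y+\nu\varepsilon\|$ are at most $C\kappa N$. By Proposition~\ref{prop:reg}, we may truncate $\widehat\Lambda$ and $\Lambda^\star$ to $[0,C\kappa N^2]^2$ without changing $\widehat R$ or $\mathcal R$. Round them to a fixed grid of mesh $\nu/N^2$ in this square, which has at most $e^{Ct}$ points. Rounding moves $\widehat h$ by at most $C\nu N^{-3/2}$. By Step~2, it changes $\widehat R$ and $\mathcal R$ by at most $C$, and $\|h_\Lambda-\bar h\|\le C(1+U)$ at the two rounded points.

Let $G_\Lambda=\langle\bA\zeta,h_\Lambda-\bar h\rangle/\|h_\Lambda-\bar h\|$, with $0/0=0$. This is a centered Gaussian variable with variance at most $C$. From $\widehat R(\widehat\Lambda)\le\widehat R(\Lambda^\star)$ and~\eqref{eq:dec},
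\[
\mathcal R(y;\widehat\Lambda)-\mathcal R(y;\Lambda^\star)\le C+4\max|Y_\Lambda|+C(1+U)\max|G_\Lambda|,
\]
where the maxima are over the grid. By~\eqref{eq:Y},
\[
\E\max|Y_\Lambda|\le(e^{Ct})^{1/t}\max\|Y_\Lambda\|_{L^t}\le C(\sqrt{Nt}+\nu N).
\]
Finally $\E\max G_\Lambda^2\le Ct$, so the last term has expectation at most $C\sqrt{Nt}$ by the Cauchy--Schwarz inequality.\qed

\end{document}
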